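\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Equilibrium Capacity of Temporally Asymmetric Hebbian Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, up to constant factors, how much information slow, pair-based temporally asymmetric Hebbian plasticity with an exponential window can write into a network of $N$ cells. No neuron model is assumed. The spike trains are arbitrary, except that bursts are bounded, the mean rate is at most $r\le 1/16$ spikes per window time, and each synapse is paired at no less than a small fixed fraction of the chance level. For the power-law rules that join the additive ($\mu=0$) and multiplicative ($\mu=1$) models, the weight matrices distinguishable at a small root-mean-square resolution $\epsilon$ carry of order $N\ln(1/r)/(r\mu^2\epsilon^2)$ bits, as long as this is below $N^2$. The upper bound holds because the weights are approximately a function of cell labels whose mean length does not grow with $N$. The lower bound is attained by stable equilibria of the mean drift in a network of threshold units. For Lipschitz rules that are positive between the bounds and never vanish together, the capacity at a fixed small resolution is $O(N)$ if the ratio of depression to potentiation increases strictly with the weight, and of order $N^2$ otherwise.
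\end{abstract}

\maketitle

At many excitatory synapses, the order of pre- and postsynaptic spikes decides whether the connection is strengthened or weakened \cite{Markram,Bi}. What this temporally asymmetric Hebbian (TAH) plasticity builds depends on how the weights are kept within bounds. Updates of fixed size split the inputs of a cell into a strong and a weak class \cite{Song}. Rubin, Lee and Sompolinsky \cite{RLS} showed that updates which shrink near the bounds act quite differently (see also \cite{vRBT}). The weights then gather about one value, and synchrony between two cells displaces their synapse by a graded amount. These authors left open what the difference means for learning. Since timing can place a single weight almost anywhere in its range, one might expect that suitable activity can give a network any desired connectivity under either rule.

G\"utig {\it et al.} \cite{Gutig} joined the two rules by an exponent $\mu$ and found, for particular cells and inputs, how small $\mu$ must be for synapses to compete. Legenstein, Naeger and Maass \cite{LNM} asked which weights a single neuron can be taught. Other studies treat recurrent networks \cite{Gilson,Ocker}, associative storage \cite{Stubenrauch} and general timing windows \cite{Fan}, each for a specified neuron model. The known limits on memory in bounded synapses \cite{Fusi,vRSB,Lahiri} concern streams of random, uncorrelated patterns. To our knowledge, none of these results limits the connectivity that can be reached when the activity is structured, adaptive or optimized for the purpose.

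In this Letter we find that limit. Under the mild restrictions on activity stated below, slow multiplicative plasticity controls only $O(N)$ bits of the $N^2$ weights at any fixed resolution, whereas additive plasticity controls a number of order $N^2$. We obtain the law that connects these cases, with matching bounds in the network size, the firing rate, the exponent and the resolution. The restriction is a collective one and cannot be seen in a single postsynaptic cell. It arises because all cells must learn from the same presynaptic spikes.

Time is measured in units of the time constant $\tau$ of the plasticity window, so that a rate $r$ stands for $r\tau$. Let $w_{ij}\in[0,1]$ be the weight from cell $j$ to cell $i\ne j$. The spikes $t_j$ of cell $j$ leave the trace $x_j(t)=\sum_{t_j<t}e^{-(t-t_j)}$. Summed over spike pairs, the rule of Ref.~\cite{RLS} reads
\begin{equation}\label{rule}
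\begin{aligned}
w_{ij}&\to\big[w_{ij}+\lambda x_j(t)f_+(w_{ij})\big] &&\text{when $i$ fires at time $t$},\\
w_{ij}&\to\big[w_{ij}-\lambda x_i(t)f_-(w_{ij})\big] &&\text{when $j$ fires at time $t$}.
\end{aligned}
\end{equation}
These brackets denote clipping to $[0,1]$. If both cells fire at once, the upper line is applied first. The functions $f_\pm$ are continuous and nonnegative. Our main example is the family \cite{Gutig}
\begin{equation}\label{power}
f_+(w)=(1-w)^\mu,\qquad f_-(w)=\alpha w^\mu,\qquad 0\le\mu\le1,\quad\alpha>0 ,
\end{equation}
whose end points are the additive and the multiplicative rule. During a time interval $I$, the synapse from $j$ to $i$ receives the potentiating drive $a_{ij}(I)$ and the depressing drive $a_{ji}(I)$, where
\begin{equation}
a_{ij}(I)=\sum_{t_i\in I}x_j(t_i).
\end{equation}
We call $q_{ij}=a_{ij}+a_{ji}$ the pairing of the synapse. For independent stationary cells of rate $r$, its mean is $2r^2$ per unit time. The natural time scale of learning is therefore $\Theta=1/(\lambda r^2)$.

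A {\it history} consists of spike trains and weights on $t<0$ that obey Eq.~(\ref{rule}). The weights are observed at $t=0$. We fix an integer $b\ge1$ and numbers $0<r\le1/16$ and $0<\kappa\le1$, and consider three conditions.
\begin{enumerate}
\item[(i)] No cell fires more than $b$ times in an interval $[t,t+1)$. This follows from a refractory period, and it implies $x_j<2b$.
\item[(ii)] For every $s\ge\Theta$, the network emits at most $Nrs$ spikes in $[-s,0)$.
\item[(iii)] Every synapse is {\it engaged}, meaning that $q_{ij}([-s,0))\ge\kappa r^2s$ for every $s\ge\Theta$.
\end{enumerate}
Some condition like (iii) is needed, because a synapse that is never paired keeps whatever value it was given. Nothing is assumed about the origin of the spikes. They may be synchronous or nonstationary, and they may come from recurrent dynamics or from a teacher who sees all the weights.

A matrix $W$ is {\it attainable} if it is the value at $t=0$ of a history obeying (i)--(iii). The distance between two matrices is
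\begin{equation}
\|W-W'\|=\Big(N^{-2}\sum_{i\ne j}(w_{ij}-w'_{ij})^2\Big)^{1/2}.
\end{equation}
The {\it capacity} $H(\epsilon)$ is the base-two logarithm of the largest number of attainable matrices whose mutual distances exceed $2\epsilon$. Rounding each weight shows that $H(\epsilon)\le N^2\log_2(1/\epsilon)$ for $\epsilon\le1/2$. The relevant number of bits per cell turns out to be
\begin{equation}\label{D}
D=\frac{\ln(1/r)}{r\mu^2\epsilon^2},
\end{equation}
with $D=\infty$ for $\mu=0$.

\medskip\noindent{\bf Theorem 1.} {\it Consider the rule (\ref{power}), and let $0<\epsilon\le1/256$.

(a) There are $c,C>0$, depending only on $\alpha$, $b$ and $\kappa$, such that for $\mu>0$, $\lambda\le c\mu\epsilon^2$ and every $N$,
\[
H(\epsilon)\le CND .
\]

(b) There are $\kappa_0(\alpha)>0$ and an absolute constant $c'>0$ such that for $\kappa\le\kappa_0$, $N\ge24r^{-1}\ln(1/r)$ and all sufficiently small $\lambda$,
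\[
H(\epsilon)\ge c'N\min(N,D).
\]
For $\mu>0$, the allowed range of $\lambda$ does not depend on $N$.}
\medskip

At a fixed resolution, slow learning thus gives a finite number of bits per synapse precisely when $\mu$ is at most of order $\sqrt{\ln(1/r)/(rN)}$. With the rate fixed, every rule with a fixed $\mu>0$ falls on the multiplicative side of this threshold in a large network.

We begin with the lower bound, for which it is enough to impose stationary spike trains. Write $\bar a_{ij}$ for the mean drive per unit time. Apart from the factor $\lambda$, the mean drift of Ref.~\cite{RLS} is
\begin{equation}\label{drift}
v_{ij}(w)=\bar a_{ij}f_+(w)-\bar a_{ji}f_-(w).
\end{equation}
The following lemma converts statements about the drift into exact histories.

\medskip\noindent{\bf Lemma 1.} {\it Take stationary ergodic spike trains that obey (i) and whose mean rate, averaged over cells, is below $r$. For each synapse choose an interval $[y,z]\subset[0,1]$. Suppose that either $y=0$, or $0<y<1$ and $v_{ij}(y)>0$. Suppose also that either $z=1$, or $0<z<1$ and $v_{ij}(z)<0$. Then for all sufficiently small $\lambda$ there is a history obeying (i) and (ii) in which each $w_{ij}(0)$ lies in its interval, and each synapse with $\bar a_{ij}+\bar a_{ji}>\kappa r^2$ is engaged.}

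\medskip\noindent{\it Proof.} Cut a long typical stretch from the trains, append a silent interval of unit length, and repeat the result periodically. The seam changes each total drive per period by a bounded amount. By the ergodic theorem, the rates and drives of the periodic trains can therefore be made arbitrarily close to the stationary means. Fix a stretch for which all the strict inequalities survive. Condition (i) holds. The required inequalities in (ii) and (iii) hold for all large $s$, and hence for all $s\ge\Theta$ once $\lambda$ is small.

One period, of length $T_0$, acts on a given weight by a continuous map $\Psi:[0,1]\to[0,1]$. At a fixed interior point, $\Psi(w)=w+\lambda T_0v(w)+o(\lambda)$, where $v$ is the drift for the periodic trains. Thus $\Psi(y)\ge y$ and $\Psi(z)\le z$ for small $\lambda$, and $\Psi$ has a fixed point in $[y,z]$. These fixed points define a periodic history. \hfill$\square$
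\medskip

Let $K\ge1$ be the least integer for which $p=16^{-K}\le r$. Then
\begin{equation}\label{Kp}
\frac r{16}<p\le r,\qquad \frac{\ln(1/r)}{r\ln16}\le\frac Kp\le\frac{12\ln(1/r)}{r}.
\end{equation}
When $f_\pm$ are positive on $(0,1)$, we write $\rho=f_-/f_+$.

\medskip\noindent{\bf Lemma 2.} {\it Let $f_\pm$ be positive on $(0,1)$. Suppose that $0<z_-<z_+<1$, $\rho_0>0$ and an integer $m\ge1$ satisfy
\begin{equation}\label{levels}
\rho(z_-)>\rho_0\Big(1-\frac1{4\sqrt m}\Big),\qquad
\rho(z_+)<\rho_0\Big(1+\frac1{4\sqrt m}\Big),\qquad
d\equiv\frac{Km}{p}\le\frac N2 .
\end{equation}
There is $\kappa_0(\rho_0)>0$ such that $H(\epsilon)\ge Nd/32$ whenever $\kappa\le\kappa_0$, $\epsilon\le(z_+-z_-)/12$ and $\lambda$ is sufficiently small. For given $m$, the range of $\lambda$ does not depend on $N$.}

\medskip\noindent{\it Proof.} Form $d$ groups of $g=\lfloor N/(2d)\rfloor$ source cells each, so that $N/4\le gd\le N/2$. The remaining $N_t\ge N/2$ cells are targets. Arrange the groups in $Km$ columns of $1/p$ groups, and pair off the groups within each column. Each target assigns a sign to every group, with opposite signs for the two groups of a pair. Let $B_{ij}=\pm1$ be the sign that target $i$ gives to the group of source $j$.

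The activity consists of independent cycles. With
\[
P=2+|\ln\rho_0|,\qquad \phi=(P-\ln\rho_0)/2\in[1,P-1],
\]
a cycle has length $P$, and a uniformly random time shift makes the process stationary and ergodic. At the start of a cycle each column picks one of its groups, uniformly and independently, and the chosen groups fire. Let $S_i$ be the sum of the signs that target $i$ gives to the chosen groups. It is a sum of $Km$ independent fair signs.

A sum $S$ of $m$ fair signs has $\mathbb ES^4\le3m^2$. The Paley--Zygmund inequality and symmetry give $\Pr(S\ge\sqrt m/2)\ge\frac12\cdot\frac13(\frac34)^2>\frac1{16}$. Splitting $S_i$ into $K$ such sums, we find
\[
p_*\equiv\Pr(S_i\ge\theta)\ge p,\qquad \theta=K\sqrt m/2 .
\]
In each cycle a gate, common to all targets, opens independently with probability $p/p_*$. Target $i$ fires at phase $\phi$ if the gate is open and $S_i\ge\theta$. Every cell now fires with probability $p$ per cycle.

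Given that $i$ fires, the sign drawn in each column has, by symmetry, the mean
\[
\gamma=\frac{\mathbb E(S_i\mid S_i\ge\theta)}{Km}\ge\frac1{2\sqrt m}.
\]
Given all these signs, the group chosen in a column is uniform among those of the drawn sign. Hence source $j$ and target $i$ fire in the same cycle with probability $p^2(1+\gamma B_{ij})$. Put $\beta=1-e^{-P}>1/2$. Summing over earlier cycles gives
\[
\bar a_{ij}=\frac{p^2e^{-\phi}}{\beta P}(1+\beta\gamma B_{ij}),\qquad
\bar a_{ji}=\frac{p^2e^{-(P-\phi)}}{\beta P},
\]
and therefore
\begin{equation}\label{signdrift}
v_{ij}(w)=\bar a_{ji}f_+(w)\big\{\rho_0(1+\beta\gamma B_{ij})-\rho(w)\big\}.
\end{equation}
By Eq.~(\ref{levels}), $v_{ij}(z_+)>0$ if $B_{ij}=1$, and $v_{ij}(z_-)<0$ if $B_{ij}=-1$.

Each cell has rate $p/P<r$, and (i) holds with $b=1$. Spikes in different cycles give every pair of cells, in either layer, a mean pairing of at least $p^2e^{-P}/P$. This exceeds $\kappa r^2$ for $\kappa\le\kappa_0\equiv e^{-P}/(512P)$. Lemma 1 now yields an attainable matrix with $w_{ij}\ge z_+$ where $B_{ij}=1$ and $w_{ij}\le z_-$ where $B_{ij}=-1$. Whatever $N$ and $B$ may be, each cell copies one of $d+2^{d/2}$ possible trains, each of rate below $r$. One periodic stretch of these trains, and one range of $\lambda$, therefore serve for all $N$ and $B$.

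There are $n_*=N_td/2\ge Nd/4$ free signs. By Hoeffding's inequality, a Hamming ball of radius $n_*/4$ contains at most a fraction $e^{-n_*/8}$ of all sign patterns. A greedy choice thus gives at least $e^{n_*/8}$ patterns that differ pairwise in at least $n_*/4$ signs. Each differing sign separates $2g$ weights by at least $z_+-z_-$. Any two of the resulting matrices differ by this amount in at least $gn_*/2\ge N^2/32$ entries, so their distance exceeds $(z_+-z_-)/6\ge2\epsilon$. \hfill$\square$
\medskip

To prove Theorem 1(b), note that $\rho(w)=\alpha\{w/(1-w)\}^\mu$. Take $\rho_0=\alpha$, $z_\pm=\frac12\pm6\epsilon$ and
\[
m=\Big\lfloor\min\Big\{\frac1{(256\mu\epsilon)^2},\ \frac{Np}{2K}\Big\}\Big\rfloor .
\]
Then $m\ge1$ by Eq.~(\ref{Kp}), and $d\le N/2$. Moreover,
\[
\mu\ln\frac{z_+}{z_-}\le32\mu\epsilon\le\frac1{8\sqrt m}<\ln\Big(1+\frac1{4\sqrt m}\Big),
\]
which gives the other two conditions in Eq.~(\ref{levels}). By Eq.~(\ref{Kp}), $d$ is at least an absolute constant times $\min(N,D)$. For $\mu>0$, only finitely many values of $m$ occur as $N$ varies. Lemma 2 completes the proof.

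We turn to arbitrary activity. The upper bound follows from a stronger statement about the structure of the matrix. In it, condition (iii) need not hold for all synapses.

\medskip\noindent{\bf Theorem 2.} {\it Let $0<\mu,\epsilon\le1$ and $0\le f_\pm\le F$. Suppose that both $\psi=f_+$ and $\psi=-f_-$ satisfy
\begin{equation}\label{soft}
(w-u)\big(\psi(u)-\psi(w)\big)\ge\mu\big\{(w-u)^2-\epsilon^2/16\big\},\qquad u,w\in[0,1].
\end{equation}
There are $c,C>0$, depending only on $F$, $b$ and $\kappa$, and a function $\Phi$ of two binary words, independent of $N$ and $\lambda$, with the following property. If $\lambda\le c\mu\epsilon^2$, then in every history obeying (i) and (ii) the cells can be given labels $\sigma_1,\dots,\sigma_N$ from a fixed prefix-free set of words, of total length at most $CND$, such that
\begin{equation}\label{labels}
\sum_{(i,j)\ {\rm engaged}}\big(w_{ij}(0)-\Phi(\sigma_i,\sigma_j)\big)^2\le\epsilon^2N^2 .
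\end{equation}
This remains true if each update with trace $x$ is altered by at most $F(\lambda x)^2$ before clipping.}
\medskip

The idea is that slow learning from all the spikes can be imitated by faster learning from a sparse random sample of them. The faster process forgets sooner, so the sample is small. Sampling as a way to bound metric entropy is due to Maurey \cite{Pisier}, and our mean-square estimate follows the standard one for stochastic gradient descent \cite{Nemirovski}. The jump of the TAH window at zero lag is an obstacle, since recording the exact order of the spikes would cost about $\log N$ bits for each. We avoid this cost by combining a dyadic splitting of the order, as used for tournaments \cite{Vega}, with randomized truncation \cite{Rhee}.

\medskip\noindent{\it Proof.} Fix the history. All randomness below is introduced by us, so feedback from weights to spikes plays no role. The letter $C$ denotes constants that depend only on $F$, $b$ and $\kappa$.

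Cut time into windows $I_k=[-k,-k+1)$, $k\ge1$. Let $T=\lceil\Theta/\mu\rceil$, so that $1\le\mu\lambda r^2T\le2$. Epoch $n$ consists of the windows with $(n-1)T<k\le nT$. We use only the epochs $n\le J=\lceil\kappa^{-1}\ln(4/\epsilon)\rceil$. Put
\[
h_n=c\mu\epsilon^2e^{\kappa(n-1)},
\]
where $c\le1/(8b^2)$ will be chosen below. Keep each window of epoch $n$ independently with probability $\lambda/h_n\le1$.

We first describe what is recorded of a kept window $I=[t_0,t_0+1)$. Let $V=3b$. A spike at time $t\in I$ gives its cell a {\it post token} of amplitude $e^{-(t-t_0)}$ and a {\it pre token} of amplitude $e^{t-t_0}/V$. Each cell $j$ also has an initial pre token of amplitude $x_j(t_0)/V$. All amplitudes $A$ lie in $[0,1]$. Order the tokens with the initial ones first and the others by time, placing post tokens before pre tokens at equal times. Remaining ties are broken arbitrarily. Then
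\begin{equation}\label{tokens}
a_{ij}(I)=V\sum_{(\xi,\xi')}A_\xi A_{\xi'} ,
\end{equation}
where $\xi$ is a pre token of $j$, $\xi'$ is a post token of $i$, and $\xi$ precedes $\xi'$. This sum has at most $b(b+1)$ terms.

There are at most $(2b+1)N$ tokens. Write their ranks $0,1,2,\dots$ with $R=\lceil\log_2((2b+1)N)\rceil$ binary digits, most significant first, and append infinitely many zeros. The {\it depth} $\ell$ of two tokens is the first position at which these strings differ. At most $2^{2R-\ell}\le CN^22^{-\ell}$ ordered pairs have depth $\ell$. Set
\[
\ell_0=\lceil2\log_2(1/r)\rceil,\qquad \omega_\ell=2^{\max(\ell-\ell_0,\,0)/2}.
\]
For this window, draw an integer $L\ge\ell_0$ with $\Pr(L\ge\ell)=1/\omega_\ell$. Independently, retain each token with probability equal to its amplitude, and record the first $L$ digits of each retained token. Define $\hat a_{ij}=V\sum\omega_\ell$, summed over those pairs in Eq.~(\ref{tokens}) whose tokens are both retained and whose depth is at most $L$. The recorded digits reveal which pairs these are and what their depths are. So $\hat a_{ij}$ depends only on the records of cells $i$ and $j$.

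By construction, $\mathbb E\hat a_{ij}=a_{ij}(I)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
\mathbb E\hat a_{ij}^2\le V^2b(b+1)\sum_{(\xi,\xi')}A_\xi A_{\xi'}\,\omega_{\ell(\xi,\xi')}\le C\big(a_{ij}(I)+e_{ij}(I)\big),
\end{equation}
where $e_{ij}(I)$ is the sum of $\omega_\ell$ over the pairs in Eq.~(\ref{tokens}) with $\ell>\ell_0$. Few pairs are this deep:
\begin{equation}\label{deep}
\sum_{i\ne j}e_{ij}(I)\le CN^2\sum_{\ell>\ell_0}2^{-\ell}\omega_\ell\le CN^2r^2 .
\end{equation}

Next we run the rule on the sample. For each synapse, start a surrogate weight at $u=0$ at time $-JT$. Pass through the windows in chronological order, replacing $u$ by $u'=[u+\eta]$, where
\begin{equation}\label{surrogate}
\eta=h_n\big(\hat a_{ij}f_+(u)-\hat a_{ji}f_-(u)\big)
\end{equation}
in a kept window of epoch $n$, and $\eta=0$ otherwise. Consider one window, and abbreviate $q=q_{ij}(I)\le4b^2$ and $e=e_{ij}(I)+e_{ji}(I)$. The true weight passes through values $w=w_0,w_1,\dots,w'$. Its update number $\nu$ starts from $w_\nu$, has trace $y_\nu<2b$, and uses $\psi_\nu\in\{f_+,-f_-\}$. We have $\sum_\nu y_\nu=q$, and all these values of the weight lie within $C\lambda q$ of each other. Conditionally on $u$, and averaging also over whether the window is kept,
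\[
\mathbb E\eta=\lambda\sum_\nu y_\nu\psi_\nu(u),\qquad \mathbb E\eta^2\le C\lambda h_n(q+e).
\]
Clipping cannot increase the distance to a point of $[0,1]$. Applying this first to the true updates and then to the surrogate gives
\begin{align*}
(w'-u)^2&\le(w-u)^2+2\lambda\sum_\nu y_\nu\psi_\nu(w_\nu)(w_\nu-u)+C\lambda^2q,\\
\mathbb E\big\{(w'-u')^2\mid u\big\}&\le(w'-u)^2-2\lambda\sum_\nu y_\nu\psi_\nu(u)(w'-u)+C\lambda h_n(q+e).
\end{align*}
The term $C\lambda^2q$ also absorbs the alterations allowed in the theorem. In the last sum, replace $w'$ by $w_\nu$. Combine the two inequalities, apply Eq.~(\ref{soft}), and then replace $(w_\nu-u)^2$ by $(w-u)^2$. Each replacement costs at most $C\lambda^2q$, and $\lambda\le h_n$. Hence $Z=\mathbb E(w-u)^2-\epsilon^2/16$ obeys
\begin{equation}\label{recursion}
Z'\le(1-2\mu\lambda q)Z+C\lambda h_n(q+e),
\end{equation}
where $0\le2\mu\lambda q\le1$.

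Let $q_k$ and $e_k$ refer to window $I_k$, let $n(k)$ be its epoch, and put $\Pi_k=\prod_{k'<k}(1-2\mu\lambda q_{k'})$. Since $Z\le1$ at time $-JT$, its value at time zero is at most
\[
\Pi_{JT+1}+C\lambda\sum_{k\le JT}h_{n(k)}\Pi_k(q_k+e_k).
\]
For an engaged synapse, $\Pi_k\le e^{-2\kappa(n-1)}$ throughout epoch $n$, and $\Pi_{JT+1}\le e^{-2\kappa J}\le\epsilon^2/16$. The terms in $q_k$ telescope, because $2\mu\lambda q_k\Pi_k=\Pi_k-\Pi_{k+1}$. Those of epoch $n$ therefore contribute at most $Ch_ne^{-2\kappa(n-1)}/\mu$. By Eq.~(\ref{deep}), the terms in $e_k$ of epoch $n$, summed over all engaged synapses, contribute at most
\[
C\lambda h_ne^{-2\kappa(n-1)}\,TN^2r^2\le CN^2h_ne^{-2\kappa(n-1)}/\mu .
\]
Summing the geometric series over $n$, we obtain
\begin{equation}\label{error}
\sum_{(i,j)\ {\rm engaged}}\mathbb E\big(w_{ij}(0)-u_{ij}(0)\big)^2\le N^2\epsilon^2\Big(\frac18+Cc\Big).
\end{equation}
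The constant here does not involve $c$. We fix $c$ so that the right side is at most $N^2\epsilon^2/4$.

It remains to count the bits. Number the kept windows $1,\dots,M$ chronologically. The label of a cell lists its retained tokens window by window. An entry contains the type of the token, the epoch $n$, the number $L$, the $L$ digits, and the gap $\delta\ge0$ from the window number of the previous entry (from zero for the first entry). Write $n$ and $L$ in unary, and write $\delta$ in a self-delimiting code of at most $2\log_2(1+\delta)+1$ bits \cite{Elias}. Precede each entry by a one and end the label by a zero. The labels are then prefix-free. Since $\ln(1+\delta)\le\ln(1/r)+r\delta$, an entry takes at most
\[
C\big(n+L+\ln(1/r)+r\delta\big)
\]
bits. Two labels determine the iteration (\ref{surrogate}) for their synapse, since a window changes nothing unless it occurs in both. This defines $\Phi(\sigma_i,\sigma_j)=u_{ij}(0)$ without reference to $N$ or $\lambda$.

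The gaps of one cell add up to at most $M$, and
\[
\mathbb EM=\sum_n\frac{\lambda T}{h_n}\le\frac{C}{r^2\mu^2\epsilon^2}.
\]
Also, $\mathbb EL\le C\ln(1/r)$, and $L$ is independent of which tokens are retained. A spike in $[-nT,0)$ contributes a bounded amount to the total amplitude of the tokens in that interval, initial tokens included. All earlier spikes together contribute at most $C$ per cell. By (ii), the total amplitude in epoch $n$ is thus at most $C(NrnT+N)\le CNrnT$. The expected total length of the labels is at most
\[
N+CNr\,\mathbb EM+C\sum_n\frac{\lambda}{h_n}NrnT\big(n+\ln(1/r)\big)\le CND .
\]
By Markov's inequality, the length exceeds twice this bound with probability at most $1/2$. By Eq.~(\ref{error}), Eq.~(\ref{labels}) fails with probability at most $1/4$. Some outcome therefore has both required properties. \hfill$\square$
\medskip

For the rule (\ref{power}) with $\mu>0$, we have $f_+'\le-\mu$ and $f_-'\ge\alpha\mu$ on $(0,1)$. So Eq.~(\ref{soft}) holds with $\mu\min(1,\alpha)$ in place of $\mu$. The concatenated labels determine the individual ones. Every attainable matrix is therefore within $\epsilon$ of a member of a fixed list of at most $2^{CND+1}$ matrices. Two matrices more than $2\epsilon$ apart cannot share a member, and Theorem 1(a) follows.

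The proof used (ii) and (iii) only for $s\le JT$, and nothing about the weights at time $-JT$. The list thus covers every training protocol that meets these conditions for a time of order $\Theta\mu^{-1}\ln(4/\epsilon)$, from any initial state. Two further consequences are immediate. First, all but $\epsilon^2N$ cells have labels of at most $CD/\epsilon^2$ bits. An attainable matrix is therefore within $2\epsilon$ of a block matrix whose number of cell types is independent of $N$. Second, a uniformly random matrix of zeros and ones has mean squared distance at least $(1-1/N)/4$ from any fixed matrix. Apply Hoeffding's inequality and a union bound over the list, and let $N\to\infty$ with the other parameters fixed. With probability tending to one, the random matrix is at distance at least $\frac12-\epsilon-o(1)$ from every attainable one. Up to $\epsilon$, no protocol approximates a random wiring diagram better than the constant matrix $w_{ij}=\frac12$ does.

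So far the spikes in the lower bound were imposed. The same law governs the states that a network maintains by itself. Consider a network with fixed wiring, in which absent synapses have weight zero. By an {\it equilibrium} we mean a weight matrix at which the network, with its weights frozen, has a stationary ergodic activity for which the drift (\ref{drift}) vanishes at every existing synapse. For the additive rule, the drift may instead point outward at a bound. We call the equilibrium {\it admissible} if this activity obeys (i), has mean rate below $r$, and has $\bar a_{ij}+\bar a_{ji}>\kappa r^2$ at every existing synapse.

\medskip\noindent{\bf Theorem 3.} {\it Consider the rule (\ref{power}), and let $0<\epsilon\le1/256$.

(a) If $\mu>0$, no network of $N$ cells has more than $2^{CND}$ admissible equilibria whose mutual distances exceed $2\epsilon$. Here $C$ depends only on $\alpha$, $b$ and $\kappa$.

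(b) Let $\kappa$ and $N$ be as in Theorem 1(b). There is a two-layer network of randomly gated threshold units, with fixed input statistics, that has at least $2^{c'N\min(N,D)}$ such equilibria, each asymptotically stable under the mean drift.}

\medskip\noindent{\it Proof.} (a) At an admissible equilibrium, the drift $v_{ij}$ of each existing synapse is strictly decreasing and vanishes at $w_{ij}$. For small $\delta>0$, apply Lemma 1 with the intervals $[w_{ij}-\delta,w_{ij}+\delta]\cap[0,1]$, using $[0,1]$ for absent synapses. Theorem 2 places the resulting weights, on the existing synapses, within $\epsilon$ of a member of the list above. The list is finite and does not depend on $\lambda$ or $\delta$. Letting $\delta\to0$ shows that the equilibrium itself is within $\epsilon$ of a member, on the existing synapses, and the count follows as before.

(b) Use the sources and the gate of Lemma 2, with the parameters chosen for Theorem 1(b). Keep only the synapses from sources to targets. For $B_{ij}=\pm1$, the drift (\ref{signdrift}) has a single attracting point $w_\pm$, with $w_+\ge z_+$ and $w_-\le z_-$. For $\mu=0$ these points are the two bounds. Let target $i$ fire when the gate is open and the sum of $w_{ij}$ over the active sources exceeds a threshold. If each weight has the value $w_\pm$ prescribed by $B$, this sum equals
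\[
\frac g2\big\{Km(w_++w_-)+S_i(w_+-w_-)\big\}.
\]
Set the threshold to the value of this expression at $S_i=\lceil\theta\rceil-\frac12$. It does not depend on $B$. The network then generates exactly the activity of Lemma 2. The sum has $gKm$ terms and stays at least $g(w_+-w_-)/4$ from the threshold. Hence no spike changes if each weight is perturbed by less than $(w_+-w_-)/(4Km)$. In this neighborhood the drift is given by Eq.~(\ref{signdrift}), and each weight returns to its value $w_\pm$. Every sign pattern is thus an admissible stable equilibrium of the same network, and the count in Lemma 2 applies. \hfill$\square$
\medskip

Finally we ask which feature of a general rule decides between the two behaviors. It is the ratio $\rho=f_-/f_+$.

\medskip\noindent{\bf Theorem 4.} {\it Let $f_\pm$ be Lipschitz on $[0,1]$ and positive on $(0,1)$, with $f_++f_->0$ on $[0,1]$.

(a) Suppose that $\rho$ is strictly increasing on $(0,1)$. For every $\epsilon>0$, $r$, $b$ and $\kappa$, there are $C_1,\lambda_1>0$ such that $H(\epsilon)\le C_1N$ for all $N$ and all $\lambda\le\lambda_1$.

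(b) Otherwise there are $\kappa_0,\epsilon_0>0$, depending only on the rule, such that $H(\epsilon)\ge N^2/128$ whenever $\kappa\le\kappa_0$, $\epsilon\le\epsilon_0$, $N\ge24r^{-1}\ln(1/r)$ and $\lambda$ is sufficiently small. Here the range of $\lambda$ may depend on $N$.}

\medskip\noindent{\it Proof.} (a) Extend $f=f_++f_-$ continuously by constants outside $[0,1]$, and introduce the coordinate
\[
\tilde w=\frac1Y\int_0^w\frac{dw'}{f(w')},\qquad Y=\int_0^1\frac{dw'}{f(w')} .
\]
This map is increasing and bi-Lipschitz, and has a Lipschitz derivative. It fixes $0$ and $1$, so it commutes with clipping. In the new coordinate, Eq.~(\ref{rule}) holds up to errors $O(\lambda^2x^2)$ before clipping, with the functions
\[
\tilde f_+=\frac{f_+}{Yf}=\frac1{Y(1+\rho)},\qquad \tilde f_-=\frac{f_-}{Yf}=\frac{\rho}{Y(1+\rho)} .
\]
These are continuous on $[0,1]$, the first strictly decreasing and the second strictly increasing. Fix any accuracy $\epsilon'\in(0,1]$. The left side of Eq.~(\ref{soft}) is nonnegative, and it has a positive minimum on the compact set where its two arguments differ by at least $\epsilon'/4$. So Eq.~(\ref{soft}) holds at accuracy $\epsilon'$ for some $\mu>0$. Apply Theorem 2 with $\epsilon'$ small enough to give accuracy $\epsilon$ in the original coordinate.

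(b) There are interior points $z_-<z_+$ with $\rho(z_-)\ge\rho(z_+)$. With $\rho_0=\rho(z_+)$, the first two conditions of Eq.~(\ref{levels}) hold for every $m$. The choice $m=\lfloor Np/(2K)\rfloor$ gives $N/4\le d\le N/2$, and Lemma 2 applies. \hfill$\square$
\medskip

The robustness of the multiplicative model found in Ref.~\cite{RLS} thus has a price, which no choice of neuron or stimulus removes within (i)--(iii). The restoring drift that stabilizes each weight also makes the weights at a given resolution a function of a bounded amount of information per cell. There is a close analogy in voting. An ordered volley of spikes is a ballot that ranks the cells. The additive rule reports the majority on each pair, and the multiplicative rule reports the share of the vote. Every tournament is a majority outcome \cite{McGarvey}, but the margin that can be guaranteed is only of order $N^{-1/2}$ \cite{Alon}, which is also the size dependence of the critical exponent found here. Our result is compatible with the finding that soft bounds give a slightly higher information per synapse for random patterns \cite{vRSB}. That information is read from small deviations of the weights, and Eq.~(\ref{D}) allows $N^2$ bits when the resolution is of order $N^{-1/2}$.

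In the experiments of Ref.~\cite{Bi}, depression is roughly proportional to the weight while relative potentiation falls as the weight grows. This makes $\rho$ increasing, and points to case (a) of Theorem 4 wherever a pair-based description is adequate. We have not optimized the constants, so we make no numerical claim about cortical circuits. Our distance is normalized by $N^2$, which makes the upper bound weaker for sparsely connected networks. The stability in Theorem 3 refers to the mean drift and not to lifetimes at finite $\lambda$. Sharp laws for sparse wiring, and for rules that involve spike triplets or a third factor, are still open.

\end{document}
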